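\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Stochastic LineseArch Method (SLAM) without Bounded Gradients: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Wang, Shanbhag, and Xie~\cite{WSX26} on nonconvex composite stochastic optimization. It states that their Stochastic LineseArch Method (\textbf{SLAM}) reduces the expected proximal-gradient residual to $\epsilon$ within $\mathcal{O}(\epsilon^{-2})$ iterations and $\mathcal{O}(\epsilon^{-4})$ samples, even if the true gradient is unbounded and the nonsmooth term is not Lipschitz. Their proof estimates two kinds of sampling error at every possible backtracking stepsize. We replace these estimates by one integration, which carries the error from the accepted stepsize to the deterministic maximal stepsize. The assumptions are unchanged, and the explicit constants are never larger.
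\end{abstract}

\section{Introduction}

This note concerns the composite problem
\begin{align}
\min_{x\in\R^n}\ \phi(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\E[F(x,\bxi)],\label{eq:problem}
\end{align}
in which $\bxi$ is a random vector with values in $\Xi\subseteq\R^d$, each $F(\bullet,\xi)$ is smooth but possibly nonconvex, and $r$ is convex. The method \textbf{SLAM} of Wang, Shanbhag, and Xie~\cite{WSX25} takes proximal stochastic gradient steps and selects each stepsize by an Armijo test on the batch that supplied the gradient. The stepsize and the new iterate therefore depend on that batch, so the sampled objective at the new iterate is biased. Controlling this bias is the main difficulty in the analysis.

Earlier work treats this dependence in several ways. The nonconvex analysis of Vaswani et al.~\cite{Vaswani} assumes strong growth and caps the stepsize in terms of the smoothness constant. For variational inequalities, Iusem et al.~\cite{Iusem} use empirical process theory. The analysis in~\cite{WSX25} counts how often the stepsize changes, and requires $\nabla f$ to be bounded and $r$ to be Lipschitz. Xiao, Shanbhag, and Xie~\cite{Xiao} adapt that count to variational inequalities on compact sets. In~\cite[Theorem~1]{WSX26}, Wang, Shanbhag, and Xie remove both requirements of~\cite{WSX25} by summing error bounds over all stepsizes that backtracking can produce. Theirs is the only earlier proof of that theorem known to us.

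Our purpose is to prove the same theorem more simply. As the stepsize varies, the proximal step taken with the true gradient traces a curve that does not depend on the batch. We follow this curve from the accepted stepsize up to the maximal one, where the sampled objective is unbiased. On this stretch the speed of the curve is at most the residual at the accepted stepsize, so the Armijo decrease absorbs the error incurred, up to a variance term. No enumeration of stepsizes is needed.

\medskip
\noindent\textbf{Use of AI.} The argument and the text of this note were produced by an AI model (Claude). Borrowed ideas are credited in Section~\ref{sec:analysis}.

\medskip
\noindent\textbf{Notation.} The norm $\|\bullet\|$ is Euclidean, $\partial r$ is the convex subdifferential, and $\dom(r)$ is the set on which $r$ is finite. A function is \emph{$M$-smooth} on a set if its gradient is $M$-Lipschitz there. We write $g\triangleq\nabla f$.

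\section{Assumptions and Algorithm}

We work under the three assumptions of~\cite{WSX26}.

\begin{assumption}\label{ass:phi}
(i) $r:\R^n\to(-\infty,\infty]$ is a proper closed convex function. (ii) $f$ is a proper closed function with convex domain, it is $C^1$ on $\mathrm{int}(\dom(f))$, and this open set contains $\dom(r)$. (iii) $\phi_{\inf}\triangleq\inf_{x\in\dom(r)}\phi(x)$ is finite.
\end{assumption}

\begin{assumption}\label{ass:smooth}
Each $F(\bullet,\xi)$, $\xi\in\Xi$, is $C^1$ on $\mathrm{int}(\dom(f))$ and $L$-smooth on $\dom(r)$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
An oracle returns $F(x,\xi)$ and $\nabla F(x,\xi)$, and can evaluate $F(\bullet,\xi)$ elsewhere in $\dom(r)$ with the same $\xi$. For some $\sigma>0$ and all $x\in\dom(r)$,
\[
\E[F(x,\bxi)]=f(x),\qquad \E[\nabla F(x,\bxi)]=g(x),\qquad \E\big[\|\nabla F(x,\bxi)-g(x)\|^2\big]\le\sigma^2.
\]
\end{assumption}

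Let $\sF_k$ be the $\sigma$-algebra generated by the samples drawn before iteration $k$, and let $\E_k$ denote expectation conditional on $\sF_k$. Iteration $k$ draws i.i.d.\ copies $\xi_{k,1},\dots,\xi_{k,N_k}$ of $\bxi$, independent of $\sF_k$, and forms
\begin{align}
\tf_k\triangleq\frac1{N_k}\sum_{i=1}^{N_k}F(\bullet,\xi_{k,i}),\qquad \tg_k\triangleq\nabla\tf_k,\qquad \tilde\phi_k\triangleq\tf_k+r.\label{eq:sample}
\end{align}
By Assumption~\ref{ass:oracle}, the sampling error $h_k\triangleq f-\tf_k$ satisfies
\begin{align}
\E_k[h_k(z)]=0,\qquad \E_k\big[\|\nabla h_k(z)\|^2\big]\le\frac{\sigma^2}{N_k}\qquad\text{for every $\sF_k$-measurable $z\in\dom(r)$.}\label{eq:moments}
\end{align}
Both $g$ and $\tg_k$ are averages of $L$-Lipschitz maps, so $h_k$ is $2L$-smooth on $\dom(r)$.

For $t>0$, let $\prox_{tr}(v)$ be the minimizer of $tr(\bullet)+\frac12\|\bullet-v\|^2$. The trial point and the stationarity residual are
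\[
x_k(t)\triangleq\prox_{tr}\big(x_k-t\tg_k(x_k)\big),\qquad G_t(x)\triangleq\frac1t\Big(x-\prox_{tr}\big(x-tg(x)\big)\Big).
\]
Algorithm~\ref{alg:slam} accepts a stepsize $t$ when it passes the Armijo test
\begin{align}
\tilde\phi_k(x_k(t))-\tilde\phi_k(x_k)\le-\frac{\alpha}{t}\|x_k(t)-x_k\|^2.\label{eq:armijo}
\end{align}

\begin{algorithm}[H]
\caption{\textbf{SLAM} \cite[Algorithm~1]{WSX25}}\label{alg:slam}
\begin{algorithmic}[1]
\Require $x_0\in\dom(r)$; $\alpha,\beta\in(0,1)$; $s>0$; batch sizes $\{N_k\}$; any positive integers $\{p_j\}$, which divide the iterations into consecutive periods of lengths $p_0,p_1,\dots$
\For{$k=0,1,\dots,K-1$}
\State Draw a batch of size $N_k$ and form \eqref{eq:sample}.
\State Put $t\gets s$ if $k$ is the first index of a period, and $t\gets t_{k-1}$ otherwise.
\State As long as \eqref{eq:armijo} fails, put $t\gets\beta t$.
\State Put $t_k\gets t$ and $x_{k+1}\gets x_k(t_k)$.
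\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Standard facts]
The only optimization results that we use without proof are the following~\cite[Theorems~6.39 and~6.42, Lemma~5.7]{Beck}. First, $p=\prox_{tr}(v)$ if and only if $v-p\in t\,\partial r(p)$. Second, $\prox_{tr}$ is nonexpansive, that is, $1$-Lipschitz. Third, if $\psi$ is $M$-smooth on a convex set containing $y$ and $z$, then
\begin{align}
\psi(z)\le\psi(y)+\nabla\psi(y)^\top(z-y)+\tfrac M2\|z-y\|^2.\label{eq:taylor}
\end{align}
\end{remark}

\section{Convergence analysis}\label{sec:analysis}

The first two lemmas are known, and we include their short proofs. Lemma~\ref{lem:step} is the usual backtracking bound~\cite[Lemma~3]{WSX25}. Lemma~\ref{lem:curve} is a classical consequence of the resolvent identity; see~\cite[Chapter~23]{BC} and~\cite[Theorem~10.9]{Beck}.

\begin{lemma}[Range of $t_k$]\label{lem:step}
Under Assumptions~\ref{ass:phi} and~\ref{ass:smooth}, every linesearch terminates, and
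\[
c\triangleq\min\Big\{s,\frac{2(1-\alpha)\beta}{L}\Big\}\le t_k\le s.
\]
\end{lemma}

\begin{proof}
Let $d=x_k(t)-x_k$. Since $-d/t-\tg_k(x_k)\in\partial r(x_k(t))$, we have $r(x_k(t))-r(x_k)\le-\tg_k(x_k)^\top d-\|d\|^2/t$. Adding \eqref{eq:taylor} for $\tf_k$ gives $\tilde\phi_k(x_k(t))-\tilde\phi_k(x_k)\le(L/2-1/t)\|d\|^2$. Thus every $t\le2(1-\alpha)/L$ passes \eqref{eq:armijo}. The stepsize starts each period at $s$, and no reduction can take it below $2(1-\alpha)\beta/L$.
\end{proof}

\begin{lemma}[Speed of the proximal curve]\label{lem:curve}
Under Assumption~\ref{ass:phi}, fix $x\in\dom(r)$ and $t>0$, and let $y(u)\triangleq\prox_{ur}(x-ug(x))$. Then $\|G_u(x)\|\le\|G_t(x)\|$ for all $u\ge t$, and $y$ is $\|G_t(x)\|$-Lipschitz on $[t,\infty)$.
\end{lemma}

\begin{proof}
Omit the argument $x$ from $g$ and $G$. We have $y(t)=x-tG_t$ and $G_t-g\in\partial r(y(t))$, so $y(t)=\prox_{ur}\big(x-ug+(u-t)G_t\big)$. By nonexpansiveness,
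\[
\|y(u)-y(t)\|\le(u-t)\|G_t\|\qquad\text{whenever }u\ge t>0.
\]
Hence $u\|G_u\|=\|x-y(u)\|\le t\|G_t\|+(u-t)\|G_t\|=u\|G_t\|$. For $v\ge u\ge t$, the same display now gives $\|y(v)-y(u)\|\le(v-u)\|G_u\|\le(v-u)\|G_t\|$.
\end{proof}

The next lemma contains the new argument. Put
\[
m\triangleq1+\lfloor\log_\beta(c/s)\rfloor,\qquad \Gamma_j\triangleq\alpha c+\sqrt{j}\,s+Ls^2+\frac{js^2}{\alpha c},\qquad \Gamma\triangleq\Gamma_{\min\{m,2\}}.
\]
The constant in~\cite[Lemma~3 and Theorem~1]{WSX26} is $\Gamma_m$, which is at least $\Gamma$.

\begin{lemma}[Expected descent]\label{lem:descent}
Under Assumptions~\ref{ass:phi}--\ref{ass:oracle}, each iteration of Algorithm~\ref{alg:slam} satisfies
\[
\E_k[\phi(x_{k+1})-\phi(x_k)]\le-\frac{\alpha c}{4}\|G_s(x_k)\|^2+\frac{\Gamma\sigma^2}{N_k}.
\]
\end{lemma}

\begin{proof}
Write $x=x_k$, $t=t_k$, $h=h_k$, and $\lambda=\alpha c$, and note that $2L\lambda\le4\alpha(1-\alpha)\le1$. With $y$ as in Lemma~\ref{lem:curve}, define
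\[
\rho\triangleq\|G_t(x)\|,\qquad \delta(z)\triangleq\|\nabla h(z)\|,\qquad H(u)\triangleq h(y(u))+\frac\lambda2\,\delta(y(u))^2.
\]
We derive three inequalities that hold for every batch.

We have $\|y(t)-x\|=t\rho$ and, by nonexpansiveness, $\|x_{k+1}-y(t)\|\le t\delta(x)$. Expanding the square gives $\|x_{k+1}-x\|^2\ge t^2(\rho^2-2\rho\delta(x))$. Since $\phi=\tilde\phi_k+h$ and $\alpha/t\ge\lambda/t^2$, the test \eqref{eq:armijo} yields
\begin{align}
\phi(x_{k+1})-\phi(x)\le-\lambda\rho^2+2\lambda\rho\,\delta(x)+h(x_{k+1})-h(x).\label{eq:A}
\end{align}
Next, \eqref{eq:taylor} for $h$, the bound $t\le s$, and Young's inequality give
\begin{align}
h(x_{k+1})\le h(y(t))+s\,\delta(x)\,\delta(y(t))+Ls^2\delta(x)^2\le H(t)+\Big(Ls^2+\frac{s^2}{2\lambda}\Big)\delta(x)^2.\label{eq:B}
\end{align}
Finally, on $[t,s]$ the curve $y$ is $\rho$-Lipschitz by Lemma~\ref{lem:curve}, so $\delta\circ y$ is $2L\rho$-Lipschitz. Thus $H$ is Lipschitz on $[t,s]$, and the chain rule gives $|H'(u)|\le(1+2L\lambda)\rho\,\delta(y(u))\le2\rho\,\delta(y(u))$ for almost every $u$ there. Integrating,
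\begin{align}
H(t)\le H(s)+2\rho\int_t^s\delta(y(u))\,du.\label{eq:C}
\end{align}

Add \eqref{eq:A}--\eqref{eq:C} and put $W\triangleq\lambda\delta(x)+\int_t^s\delta(y(u))\,du$. By Young's inequality and Lemma~\ref{lem:curve}, the terms containing $\rho$ sum to
\[
-\lambda\rho^2+2\rho W\le-\frac\lambda4\rho^2+\frac{4W^2}{3\lambda}\le-\frac\lambda4\|G_s(x)\|^2+\frac{4W^2}{3\lambda}.
\]
The remaining terms involve only the $\sF_k$-measurable points $x$ and $y(s)$. Hence, by \eqref{eq:moments},
\begin{align}
\E_k[\phi(x_{k+1})-\phi(x)]\le-\frac\lambda4\|G_s(x)\|^2+\Big(\frac\lambda2+Ls^2+\frac{s^2}{2\lambda}\Big)\frac{\sigma^2}{N_k}+\frac{4}{3\lambda}\E_k[W^2].\label{eq:D}
\end{align}
Enlarge the range of integration in $W$ to $[c,s]$. As $y(u)$ is $\sF_k$-measurable for each fixed $u$, Minkowski's integral inequality and \eqref{eq:moments} give
\[
\E_k[W^2]\le(\lambda+s-c)^2\frac{\sigma^2}{N_k}\le\frac{s^2\sigma^2}{N_k}.
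\]
The total coefficient of $\sigma^2/N_k$ in \eqref{eq:D} is therefore at most $\frac\lambda2+Ls^2+\frac{11s^2}{6\lambda}\le\Gamma_2$, which proves the lemma for $m\ge2$. If $m=1$, then $\beta s<c$, so by Lemma~\ref{lem:step} the stepsize is never reduced. In that case $t=s$ and $W=\lambda\delta(x)$, and the coefficient is at most $\frac{11}{6}\lambda+Ls^2+\frac{s^2}{2\lambda}\le\Gamma_1$, because $\lambda\le s$.
\end{proof}

The comparison of $x_{k+1}$ with $y(t)$ through the $2L$-smoothness of $h$, which is the first inequality in \eqref{eq:B}, is taken from~\cite{WSX26}, whose authors credit ChatGPT with the main idea of their lemma. Their proof then introduces the finite set of possible stepsizes and bounds $\|\nabla h(y(t))\|^2$ by a sum over it. It also proves a second-moment bound for the increment of $h$ along each segment $[x,y(u)]$ and sums over the set a second time. Along the way it uses a sampled residual and the monotonicity of $u\|G_u(x)\|$.

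Inequality \eqref{eq:C} makes all of these steps unnecessary, for two reasons. (i) There is no need to join $y(t)$ to $x$, since $h$ has mean zero at $y(s)$ as well. (ii) Along the curve, both $h$ and $\|\nabla h\|^2$ change at a rate controlled by $\|\nabla h\|$, so one integral handles both. Bounding the value at an unknown point by integrating a derivative is itself an old device: it underlies the one-dimensional Sobolev inequality and Gallagher's proof of the large sieve~\cite{Gallagher}.

The theorem now follows by the usual summation, as in~\cite{WSX26}. Replacing $\Gamma$ by $\Gamma_m\ge\Gamma$ in its statement gives exactly~\cite[Theorem~1]{WSX26}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:phi}--\ref{ass:oracle} hold, fix $c_b>0$, and put
\[
D\triangleq\frac{4}{\alpha c}\Big(\phi(x_0)-\phi_{\inf}+\frac{\Gamma\sigma^2}{c_b}\Big).
\]
Run Algorithm~\ref{alg:slam} for $K\ge1$ iterations with $N_k=\lceil c_bK\rceil$, and draw $R_K$ uniformly from $\{0,\dots,K-1\}$, independently of the run. Then
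\[
\E\big[\|G_s(x_{R_K})\|^2\big]\le\frac DK.
\]
For $\epsilon>0$, let $K(\epsilon)$ be the least budget $K$ for which $\E[\|G_s(x_{R_K})\|]\le\epsilon$, and let $S(\epsilon)\triangleq\sum_{k<K(\epsilon)}N_k$ be the number of samples drawn with that budget. Then
\[
K(\epsilon)\le\frac{D}{\epsilon^2}+1=\mathcal{O}(\epsilon^{-2}),\qquad S(\epsilon)\le c_b\Big(\frac{D}{\epsilon^2}+1\Big)^2+\frac{D}{\epsilon^2}+1=\mathcal{O}(\epsilon^{-4}).
\]
\end{theorem}

\begin{proof}
Since $\phi\ge\phi_{\inf}$, Lemma~\ref{lem:descent} shows inductively that every $\phi(x_k)$ is integrable. Taking expectations in that lemma and telescoping, we obtain
\[
\frac{\alpha c}{4}\sum_{k=0}^{K-1}\E\big[\|G_s(x_k)\|^2\big]\le\phi(x_0)-\phi_{\inf}+\frac{K\Gamma\sigma^2}{\lceil c_bK\rceil}\le\frac{\alpha c}{4}D,
\]
which is the first claim. Consequently $\E[\|G_s(x_{R_K})\|]\le\sqrt{D/K}$, and so $K(\epsilon)\le\lceil D/\epsilon^2\rceil$. The last claim follows from $S(\epsilon)=K(\epsilon)\lceil c_bK(\epsilon)\rceil\le c_bK(\epsilon)^2+K(\epsilon)$.
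\end{proof}

\section{Conclusion}

The complexity theorem of~\cite{WSX26} follows from adding the three pathwise inequalities \eqref{eq:A}--\eqref{eq:C} and taking an expectation. Because no stepsizes are enumerated, the proof gives slightly more. When $Ls>2(1-\alpha)$, the constant $\Gamma_m$ of~\cite{WSX26} diverges as $\beta\uparrow1$, whereas $\Gamma$ stays bounded. Moreover, the bound with constant $\Gamma_2$ uses only that $t_k$ lies in $[c,s]$ and passes \eqref{eq:armijo}. With that constant, Theorem~\ref{thm:main} holds for every measurable stepsize rule having these two properties, however the rule depends on the current and earlier batches.

\end{document}
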